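\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.3cm,right=2.3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\F{\mathcal{F}}
\newcommand\G{\mathcal{G}}
\newcommand\DD{\mathcal{D}}
\newcommand\Q{\mathcal{Q}}
\newcommand\T{\mathsf{T}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pr}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf Rigidity of Spot-Indexed Smiles for Continuous Martingales with Subexponential Volatility Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how an option smile may depend on the spot price without creating arbitrage over time. The underlying is a continuous positive martingale (zero carry). We assume that, for one fixed time to maturity, the call prices of all strikes are given on every date $t\ge0$ by the same continuous function of spot and strike. We prove that, if the instantaneous variance and its reciprocal have deterministic bounds of subexponential growth, then these prices come from a single time-homogeneous local volatility. If this holds for two incommensurable times to maturity, the underlying is that diffusion. The growth condition is sharp. Once an exponential rate is allowed, however small, every sufficiently small $C^6$ perturbation of the Black-Scholes prices within a bounded range of moneyness is realized exactly. Finally, for a non-flat sticky-delta smile with a finite log contract, we show without any bounds that the time-averaged moments of the variance of order greater than one grow at least exponentially, at an explicit rate.
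\end{abstract}

\noindent {\bf Keywords:} Local Volatility, Online Calibration, Smile Dynamics, Sticky Delta, Skorokhod Embedding.

\section{Introduction}

A volatility model is usually fitted to the option prices of one date, while the market supplies new prices every day. To use this flow of data one must postulate how the prices of different dates are related. Albani and Zubelli \cite{az} proposed to index Dupire's local volatility surface \cite{dupire} by the observed spot price and to calibrate the whole family at once. See also \cite{aaz}. Traders make the same kind of postulate when they use the sticky-strike and sticky-delta rules \cite{derman} or their generalizations \cite{bergomi,chedas}. In each case, the smile of a given time to maturity, or {\em tenor}, is a function of the spot.

Let us recall the setting of \cite{az} with zero carry. To each spot $S$ one attaches a local variance $a(S,\tau,K)=\sigma^2(S,\tau,K)/2$, which lies between two positive constants $a_1$ and $a_2$. The call prices quoted at that spot solve
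\begin{equation}\label{dup}
\frac{\partial C}{\partial\tau}=a(S,\tau,K)\,K^2\frac{\partial^2C}{\partial K^2},\qquad C|_{\tau=0}=(S-K)^+ .
\end{equation}
Each of these price surfaces is free of static arbitrage. The question studied here is whether a market can move among them without arbitrage. We ask it for a single tenor $\tau$:

\medskip
\noindent{\it For which functions $C$ is there a continuous positive martingale $(S_t)$ such that
\begin{equation}\label{rule}
\E\left[(S_{t+\tau}-K)^+\,\middle|\,\F_t\right]=C(S_t,K)\quad\text{for all } t\ge0 \text{ and } K>0\,?
\end{equation}}

The closest earlier result is due to Balland \cite{balland}. When the {\em entire} implied volatility surface evolves deterministically, he showed that sticky strike forces the Black-Scholes model and that sticky delta forces independent log-returns. Drift conditions for moving surfaces were derived in \cite{dhs,cn}, and related impossibility theorems were proved in \cite{hk,rt}. These works either prescribe several maturities at once or follow an option through its life. Likewise, if \eqref{rule} is imposed for every tenor, then $S$ is a time-homogeneous Markov process by definition.

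For one tenor that reasoning is not available. Condition \eqref{rule} constrains each option at a single instant of its life. The volatility and the smiles of all other tenors may depend on the path and on any number of hidden factors. We know of no earlier classification in this situation.

Our results are the following.

Firstly, we answer the question when the instantaneous variance $a_t$ satisfies a deterministic bound $|\log a_t|\le\gamma(t)=o(t)$. This includes the bounds used in \cite{az}. The continuous solutions $C$ of \eqref{rule} are then exactly the prices given by \eqref{dup} with a local variance that depends on {\em neither $S$ nor $\tau$}. In particular, the implied volatility is a symmetric function of spot and strike. Under the same bound, two incommensurable tenors force the process $S$ itself to be the corresponding diffusion.

Secondly, we treat the sticky-delta rule with no bound on the volatility. If the smile has a finite log contract and is not flat, then the entropy of the variance over one period grows at least linearly in time. The rate is quadratic in the distance to the flat smile, and this order is optimal.

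Thirdly, we show that $o(t)$ cannot be replaced by $\varepsilon t+O(1)$, for any $\varepsilon>0$. With such a bound, {\em every} function $C$ that is sufficiently $C^6$-close to the Black-Scholes price, and equal to it outside a given range of moneyness, solves \eqref{rule}. Thus non-flat sticky-delta smiles do occur, at one tenor, in arbitrage-free markets with continuous paths.

Section~\ref{sec:prel} fixes the setting. In Section~\ref{sec:op} we find that \eqref{rule} implies a delay equation for the variance and study its iterates. Section~\ref{sec:rig} contains the rigidity results, Theorems~\ref{th:rigid} and~\ref{th:two}. The sticky-delta rule is the subject of Theorem~\ref{th:delta} in Section~\ref{sec:delta}. Section~\ref{sec:flex} presents the construction, Theorem~\ref{th:flex}, with examples. Three technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

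We work under a pricing measure $\PP$, with a filtration $(\F_t)_{t\ge0}$ that satisfies the usual conditions. Interest and dividend rates are zero. Our reference for stochastic calculus is \cite{ks}.

\begin{df}
A market is a continuous, strictly positive martingale $S=e^X$ such that $S_0$ is deterministic and $\langle X\rangle_t=2A_t$, where $A_t=\int_0^ta_s\,ds$ and $a\ge0$ is progressively measurable. We call $a$ the variance. The market is subexponential if there is a finite, nondecreasing, deterministic function $\gamma$ with
$$
|\log a_t|\le\gamma(t)\quad\text{for all } t\ge0,\qquad \lim_{t\to\infty}\gamma(t)/t=0 .
$$
\end{df}

\begin{df}
A rule is a continuous function $C:(0,\infty)^2\to\R$. A market obeys it at tenor $\tau$ if the identity in \eqref{rule} holds almost surely for each $t\ge0$ and $K>0$. It obeys the rule on $[0,N]$ if this is required only for $t\le N$.
\end{df}

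We choose the unit of time so that $\tau=1$, unless another tenor is mentioned.

A Borel function $\alpha:\R\to(0,\infty)$ is called {\em admissible} if $\log\alpha$ is bounded. In that case
\begin{equation}\label{sde}
dS_t=\sqrt{2\alpha(\log S_t)}\,S_t\,dW_t
\end{equation}
has a weak solution, unique in law \cite[Section~5.5]{ks}. It is a regular one-dimensional diffusion, so its call price $C^\alpha(S,K)$ for maturity $1$ is continuous, and it obeys the rule $C^\alpha$. For a constant $c>0$, the function $C^c$ is the Black-Scholes price with volatility $\sqrt{2c}$.

\begin{rem}\label{rem:az}
The bounds of \cite{az} lead to a subexponential market. Let $S=e^X$ be a right-continuous martingale whose call surface, on each date, solves \eqref{dup} for some local variance between $a_1$ and $a_2$. Then $\E|X_{t+h}-X_t|^4=O(h^2)$, so $X$ is continuous by Kolmogorov's criterion. Moreover, $X_t+a_1t$ is a supermartingale and $X_t+a_2t$ is a submartingale. Since $X+\langle X\rangle/2$ is a local martingale, it follows that $a_1\le a_t\le a_2$.
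\end{rem}

Let $D=\partial^2-\partial$. Denote by $\DD$ the space of $f\in W^{2,\infty}_{loc}(\R)$ such that $f$, $f'$ and $f''$ grow at most exponentially. As long as $a$ is bounded, the It\^o-Tanaka formula shows that
\begin{equation}\label{ito}
f(X_t)-\int_0^ta_sDf(X_s)\,ds\quad\text{is a martingale for every } f\in\DD .
\end{equation}
Every bounded Borel function $\phi$ equals $Df$ for some $f\in\DD$: take $f'(x)=-\int_x^\infty e^{x-y}\phi(y)\,dy$.

We shall also use the Dambis-Dubins-Schwarz theorem. For fixed $t$, on an extension of the probability space,
\begin{equation}\label{dds}
X_{t+s}-X_t=Y_{A_{t+s}-A_t},\qquad Y_u=\sqrt2\,W_u-u .
\end{equation}
Here $W$ is independent of $\F_t$, and it is a Brownian motion in a filtration for which the $A_{t+s}-A_t$ are stopping times.

For an integer $N\ge1$, consider the following hypothesis:
\begin{itemize}
\item[$(H_N)$] The market obeys a rule $C$ on $[0,N]$, and $0<a_1\le a_t\le a_2<\infty$ for $t\le N+1$, with constants $a_1$ and $a_2$.
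\end{itemize}
The next lemma is proved in Appendix~\ref{app:occ}. The term ``a.e.'' refers to Lebesgue measure unless another measure is named.

\begin{lem}\label{lem:occ}
Assume $(H_N)$.
\begin{enumerate}
\item[(i)] If $E\subset\R$ is a null set, then $\PP(X_t\in E)=0$ for a.e.\ $t\le N+1$.
\item[(ii)] If $E$ and $E'$ have positive measure, then $\int_0^1\PP(X_t\in E,\,X_{t+1}\in E')\,dt>0$.
\item[(iii)] There is a Markov kernel $P$ on $\R$ with $C(e^x,K)=\int(e^y-K)^+P(x,dy)$ and
\begin{equation}\label{tails}
\int e^{k(y-x)}P(x,dy)\le e^{a_2|k^2-k|}\quad\text{for all } x,k\in\R,
\end{equation}
with equality for $k=1$. For $t\le N$, the law of $X_{t+1}$ given $\F_t$ is $P(X_t,\cdot)$. If $f$ is continuous and of exponential growth, so is $Pf$.
\end{enumerate}
\end{lem}

Put $m(dx,dy)=dx\,P(x,dy)$, and let $U$ be uniform on $(0,1)$ and independent of the market. By the lemma, the law of $X_U$ is equivalent to Lebesgue measure, and the law of $(X_U,X_{U+1})$ is equivalent to $m$. By (i),
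\begin{equation}\label{nonsing}
E \text{ null}\quad\Longrightarrow\quad P(x,E)=0\ \text{ for a.e. } x .
\end{equation}
By (ii), $m$ charges every product of two sets of positive measure. Applying this to level sets of a Borel function $\chi$, we get
\begin{equation}\label{osc}
\chi(y)-\chi(x)\le\delta\ \ m\text{-a.e.}\quad\Longrightarrow\quad \operatorname{ess\,sup}\chi-\operatorname{ess\,inf}\chi\le\delta .
\end{equation}

\section{The Pricing Operator}\label{sec:op}

The operator $P$ prices all European payoffs of tenor $1$. We now show that it also determines how the present variance is carried one tenor ahead.

\begin{pr}\label{pr:delay}
Assume $(H_N)$. There is a Borel function $r:\R^2\to[a_1/a_2,a_2/a_1]$ with the following properties. For every $f\in\DD$ we have $Pf\in W^{2,\infty}_{loc}$ and
\begin{equation}\label{inter}
DPf(x)=\int r(x,y)\,Df(y)\,P(x,dy)\quad\text{for a.e. } x .
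\end{equation}
For a.e.\ $t\le N$,
\begin{equation}\label{delay}
\E\left[a_{t+1}\,\middle|\,\F_t\vee\sigma(X_{t+1})\right]=r(X_t,X_{t+1})\,a_t .
\end{equation}
\end{pr}

\begin{proof}
Let $g=Pf$, and let $\beta_t$ be an optional version of $\E[a_{t+1}Df(X_{t+1})|\F_t]$. For $s\le t\le N$, the rule and \eqref{ito} give
$$
\E[g(X_t)-g(X_s)|\F_s]=\E[f(X_{t+1})-f(X_{s+1})|\F_s]=\E\left[\int_s^t\beta_u\,du\,\middle|\,\F_s\right].
$$
Hence $g(X_t)-\int_0^t\beta_u\,du$ is a continuous martingale on $[0,N]$.

Fix a bounded open interval $I$. By \eqref{tails}, there is a constant $M$ such that $|\beta_t|\le Ma_t$ on $\{X_t\in I\}$. Put $G_\pm(S)=\pm g(\log S)-M\log S$. The processes $G_\pm(S_t)$ have nonnegative drift while $X_t\in I$.

We claim that $G_+$ and $G_-$ are convex on $e^I$. Suppose that one of them, say $G$, is not. Then there are an interval $[p,q]\subset e^I$, an affine function $l$ and $\eta>0$ such that
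$$
\widetilde G(S)=G(S)-l(S)+\eta(S-p)(S-q)
$$
attains its maximum over $[p,q]$ at an interior point $S^*$. By Lemma~\ref{lem:occ}(ii) and the continuity of paths, $S$ hits $S^*$ before time $1$ with positive probability. Let $\sigma$ be this hitting time and $\sigma'$ the next exit time from $(p,q)$, both truncated at $1$. The drift of $\widetilde G(S_t)$ is strictly positive between them, so $\E[\widetilde G(S_{\sigma'})-\widetilde G(S_\sigma)]>0$. This contradicts the choice of $S^*$ and proves the claim.

The nonnegative measures $G_+''$ and $G_-''$ add up to $2M/S^2$. Therefore $g\in W^{2,\infty}_{loc}$. It\^o's formula and the uniqueness of the drift now yield
\begin{equation}\label{drift}
\E[a_{t+1}Df(X_{t+1})|\F_t]=a_t\,DPf(X_t)\quad\text{for a.e. } t\le N .
\end{equation}

Define $r(x,y)=\E[a_{U+1}/a_U\,|\,X_U=x,\,X_{U+1}=y]$. Divide \eqref{drift} by $a_t$, set $t=U$ and condition on $X_U$. This gives \eqref{inter}. Inserting \eqref{inter} in \eqref{drift} and using Lemma~\ref{lem:occ}(i), we find, for every bounded Borel $\phi$ and a.e.\ $t\le N$,
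$$
\E[a_{t+1}\phi(X_{t+1})|\F_t]=\E[a_t\,r(X_t,X_{t+1})\phi(X_{t+1})|\F_t].
$$
Letting $\phi$ run through the indicators of rational intervals, we obtain \eqref{delay}.
\end{proof}

By \eqref{inter}, the function $r$ is determined $m$-a.e.\ by the rule alone. To identify it, take
$$
f(x)=\int\phi(y)e^{-y}(e^x-e^y)^+dy,\qquad\phi\in C_c(\R),
$$
for which $Df=\phi$. Then \eqref{inter} shows that $C$ is convex in $S$, and that $S^2C_{SS}=r\,K^2C_{KK}$ a.e.\ on any open set where $C$ is of class $C^2$.

Iterating \eqref{delay} multiplies the variance by the values of $r$ along the path. If the variance is to remain within its bounds, these products must nearly telescope. The proof below adapts a classical idea for bounded cocycles, which goes back to Gottschalk and Hedlund \cite{gh}.

\begin{pr}\label{pr:cocycle}
Under $(H_N)$ there is a bounded Borel function $u$ such that
$$
|\log r(x,y)-u(y)+u(x)|\le\frac2N\log\frac{a_2}{a_1}\qquad m\text{-a.e.}
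$$
\end{pr}

\begin{proof}
For a.e.\ $t\in(0,1)$ and all $n\le N$ we have
\begin{equation}\label{iterate}
\E\big[a_{t+n}\Phi(X_t,\dots,X_{t+n})\,\big|\,\F_t\big]
=a_t\,\E\Big[\Phi(X_t,\dots,X_{t+n})\prod_{k<n}r(X_{t+k},X_{t+k+1})\,\Big|\,\F_t\Big]
\end{equation}
for every bounded Borel $\Phi$. Indeed, by \eqref{delay} and the rule, conditioning on $\F_{t+n-1}$ reduces both sides to the case $n-1$, with the function
$$
\int\Phi(x_0,\dots,x_{n-1},y)\,r(x_{n-1},y)\,P(x_{n-1},dy)
$$
in place of $\Phi$. Thus the product in \eqref{iterate} is a conditional expectation of $a_{t+n}/a_t$, and it lies in $[a_1/a_2,a_2/a_1]$.

Let $(Z_k)$ be the Markov chain with kernel $P$, and let $\PP_x$ be its law when started at $x$. Write
$$
\ell=\log r,\qquad J_n=\sum_{k<n}\ell(Z_k,Z_{k+1}),\qquad\Lambda=\log(a_2/a_1),\qquad\delta=\Lambda/N .
$$
We have shown that, for a.e.\ $x$, the bound $|J_n|\le\Lambda$ holds $\PP_x$-a.s.\ for $n\le N$. By \eqref{nonsing}, it can be applied to successive blocks of length $N$. So, for a.e.\ $x$, we have $|J_n|\le\Lambda+n\delta$ for all $n$, $\PP_x$-a.s. Hence the functions
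$$
u_\pm(x)=\sup_{n\ge0}\ \operatorname*{ess\,sup}_{\PP_x}\,(\pm J_n-n\delta)
$$
take values in $[0,\Lambda]$ a.e. They are Borel, because $\operatorname{ess\,sup}V=\lim_k k^{-1}\log\E_xe^{kV}$ for bounded $V$. By the Markov property,
\begin{equation}\label{sub}
u_\pm(x)\ge\pm\ell(x,y)-\delta+u_\pm(y)\qquad m\text{-a.e.}
\end{equation}

Put $\chi=(u_++u_-)/2$ and $u=(u_--u_+)/2$, modified on a null set so as to be bounded. Adding the two inequalities \eqref{sub} gives $\chi(y)-\chi(x)\le\delta$. By \eqref{osc}, the essential oscillation of $\chi$ is at most $\delta$. Since $u_\pm=\chi\mp u$, the inequalities \eqref{sub} read
$$
\pm\big(\ell(x,y)-u(y)+u(x)\big)\le\delta+\chi(x)-\chi(y)\le2\delta .\qedhere
$$
\end{proof}

\section{The Rigidity Theorem}\label{sec:rig}

Proposition~\ref{pr:cocycle} will show that $P$ commutes with the generator of a diffusion. This does not yet identify $P$. For instance, every sticky-delta kernel commutes with $D$. The missing information is that the realized variance of a period becomes predictable from that of the previous period. We obtain it from Pinsker's inequality, in the manner of Barron's approach to martingale convergence \cite{barron}.

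\begin{lem}\label{lem:ent}
Let $\theta\ge0$ be progressively measurable, with $\E[\theta_{t+1}|\F_t]=\theta_t$ for a.e.\ $t\le N$. Put
$$
V_n=\int_n^{n+1}\theta_t\,dt,\qquad H_n=\E\int_n^{n+1}\theta_t\log\theta_t\,dt,
$$
and assume that $\E V_0=1$. Then
$$
H_N\ge\frac12\sum_{n=0}^{N-1}\big(\E|V_{n+1}-V_n|\big)^2 .
$$
\end{lem}

\begin{proof}
The functions $p_n(t,\omega)=\theta_{t+n}(\omega)$, $n\le N$, are probability densities on $(0,1)\times\Omega$. Jensen's inequality gives $0\le H_0\le\dots\le H_N$, and we may assume that $H_N<\infty$. By hypothesis, $\int p_{n+1}\log p_n=\int p_n\log p_n$. Pinsker's inequality then gives
$$
H_{n+1}-H_n=\int p_{n+1}\log\frac{p_{n+1}}{p_n}\ge\frac12\|p_{n+1}-p_n\|_{L^1}^2\ge\frac12\big(\E|V_{n+1}-V_n|\big)^2.
$$
Now sum over $n$.
\end{proof}

We also need to recognize a measure from its action on eigenfunctions. For the proof see Appendix~\ref{app:spec}.

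\begin{lem}\label{lem:spec}
Let $\alpha$ be admissible, and let $\nu$ be a signed measure on $\R$ such that $|\nu|$ has all exponential moments. Assume that $\int\psi\,d\nu=0$ for every solution of $\alpha D\psi=\lambda\psi$ and every $\lambda\ge0$. Then $\nu=0$.
\end{lem}

We can now prove the main result.

\begin{theo}[Rigidity]\label{th:rigid}
A rule $C$ is obeyed by some subexponential market if and only if $C=C^\alpha$ for an admissible $\alpha$. This $\alpha$ is unique up to null sets. In every subexponential market that obeys $C^\alpha$, the process $\theta_t=a_t/\alpha(X_t)$ satisfies
\begin{equation}\label{theta}
\E\left[\theta_{t+1}\,\middle|\,\F_t\vee\sigma(X_{t+1})\right]=\theta_t\quad\text{for a.e. } t\ge0 .
\end{equation}
\end{theo}

\begin{proof}
The diffusion \eqref{sde} proves sufficiency. Conversely, let a subexponential market obey $C$. Then $(H_N)$ holds for every $N$, with $\log(a_2/a_1)=2\gamma(N+1)$. The kernel $P$ and the function $r$ do not depend on $N$. In particular, \eqref{tails} holds with the constant $a_2=e^{\gamma(2)}$.

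\smallskip
\noindent{\it The generator:} Let $u_N$ be given by Proposition~\ref{pr:cocycle}, normalized by $\int_0^1u_N=0$, and put $\delta_N=2\gamma(N+1)/N$. By \eqref{osc}, the essential oscillation of $u_N-u_{N'}$ is at most $2\delta_N+2\delta_{N'}$. Since $\delta_N\to0$, the sequence $u_N$ converges in $L^\infty$ to a bounded Borel function $u$. Then $\alpha=e^u$ is admissible and
$$
r(x,y)=\alpha(y)/\alpha(x)\qquad m\text{-a.e.}
$$
Put $L=\alpha D$. Equation \eqref{delay} becomes \eqref{theta}, and \eqref{inter} becomes
\begin{equation}\label{comm}
LPf=PLf\quad\text{a.e., for every } f\in\DD .
\end{equation}
Both identities survive if $\alpha$ is multiplied by a constant. We use this freedom to arrange that $\E\int_0^1\theta_t\,dt=1$.

\smallskip
\noindent{\it Eigenfunctions:} Fix $\lambda>0$. A positive function $\psi$ solves $L\psi=\lambda\psi$ exactly when $w=\psi'/\psi$ solves $w'=\lambda/\alpha+w-w^2$. Consider the compact intervals
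$$
I_\pm=\Big\{\tfrac12\big(1\pm\sqrt{1+4\lambda/b}\,\big):\ \inf\alpha\le b\le\sup\alpha\Big\},
\qquad I_+\subset(1,\infty),\quad I_-\subset(-\infty,0).
$$
The signs of $w'$ at their endpoints show that $I_+$ is forward invariant and $I_-$ is backward invariant. Limits of solutions started at $\mp n$ therefore give global solutions $w_\pm$ with values in $I_\pm$.

The functions $\psi_\pm(x)=\exp\int_0^xw_\pm$ belong to $\DD$ and span the solutions of $L\psi=\lambda\psi$. Both ratios $\psi_+/\psi_-$ and $\psi_-/\psi_+$ are unbounded. Since $\log\psi_\pm$ is Lipschitz, \eqref{tails} gives a constant $M=M(\lambda)$ with
\begin{equation}\label{l2}
P(\psi_\pm^2)\le M^2\psi_\pm^2 .
\end{equation}
By \eqref{comm}, $P\psi_\pm$ is a linear combination of $\psi_+$ and $\psi_-$. By \eqref{l2}, the ratio $P\psi_\pm/\psi_\pm$ is bounded. It follows that
$$
P\psi_\pm=g_\pm(\lambda)\,\psi_\pm
$$
for some positive numbers $g_\pm(\lambda)$.

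\smallskip
\noindent{\it Eigenvalues:} Apply Lemma~\ref{lem:ent} to $\theta$. As $H_N\le\gamma(N+1)+O(1)=o(N)$, there is a sequence $n_j\to\infty$ with
\begin{equation}\label{slow}
\E|V_{n_j+1}-V_{n_j}|\to0 .
\end{equation}
Fix $\lambda$ and a sign, and drop them from the notation. Put $\Theta_t=\int_0^t\theta_s\,ds$ and $R_n=\psi(X_{n+2})/\psi(X_{n+1})$. The process $e^{-\lambda\Theta_t}\psi(X_t)$ is a martingale. Together with the rule and \eqref{l2}, this gives
$$
\E[R_ne^{-\lambda V_{n+1}}|\F_{n+1}]=1,\qquad\E[R_n|\F_{n+1}]=g,\qquad\E R_n^2\le M^2 .
$$
Since $V_n$ is $\F_{n+1}$-measurable,
$$
\E\big|1-ge^{-\lambda V_n}\big|\le\E\Big[R_n\big|e^{-\lambda V_{n+1}}-e^{-\lambda V_n}\big|\Big]\le M\big(\lambda\,\E|V_{n+1}-V_n|\big)^{1/2}.
$$
By \eqref{slow}, $V_{n_j}$ converges in probability to the constant $\lambda^{-1}\log g_\pm(\lambda)$. But $V_{n_j}$ depends neither on $\lambda$ nor on the sign. Hence $g_\pm(\lambda)=e^{c\lambda}$ for a single constant $c$. Moreover $c>0$, because $\E\psi(X_1)>\psi(X_0)$ by \eqref{ito}. Replacing $\alpha$ by $c\alpha$, we obtain
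\begin{equation}\label{eig}
P\psi=e^\lambda\psi\quad\text{whenever } L\psi=\lambda\psi \text{ and }\lambda\ge0 .
\end{equation}
For $\lambda=0$ this just says that $P$ preserves $1$ and $e^x$.

\smallskip
\noindent{\it Identification:} By It\^o's formula, the kernel $P^\alpha$ of the diffusion \eqref{sde} also satisfies \eqref{eig}. Lemma~\ref{lem:spec}, applied to $P(x,\cdot)-P^\alpha(x,\cdot)$, gives $P=P^\alpha$. Thus $C=C^\alpha$.

\smallskip
\noindent{\it Uniqueness:} Suppose that also $C=C^{\tilde\alpha}$. Computing $r$ in the diffusion with coefficient $\tilde\alpha$, we get $r(x,y)=\tilde\alpha(y)/\tilde\alpha(x)$. By \eqref{osc}, $\tilde\alpha/\alpha$ is a.e.\ constant, and \eqref{eig} shows that the constant is $1$.
\end{proof}

The prices $C^\alpha$ have a known symmetry, which fixes Bergomi's skew stickiness ratio at the value $2$ \cite{bergomi,fukasawa}. By Theorem~\ref{th:rigid}, no other value is possible for a rule in a subexponential market.

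\begin{cor}\label{cor:sym}
Let a subexponential market obey a rule with implied volatility $\Sigma(S,K)$. Then $\Sigma(S,K)=\Sigma(K,S)$. In particular, $\frac{d}{dS}\Sigma(S,S)=2\,\partial_K\Sigma(S,S)$ wherever $\Sigma$ is differentiable. If $\Sigma$ depends only on $K$ on a square $I\times I$, then it is constant there.
\end{cor}

\begin{proof}
By Tanaka's formula, $C^\alpha(S,K)-(S-K)^+$ is half the expected local time at $K$. This is a constant multiple of $\int_0^1p_t(S,K)\,dt$, where $p_t$ is the transition density with respect to the speed measure. That density is symmetric \cite[Section~4.11]{im}. The same holds for every constant $\alpha$, so the equation that defines $\Sigma(S,K)$ is symmetric in $S$ and $K$. The other assertions follow at once.
\end{proof}

On a long but finite horizon the conclusion of Theorem~\ref{th:rigid} holds approximately.

\begin{cor}\label{cor:fin}
Given $0<a_1\le a_2$, $\varepsilon>0$ and $R>1$, there is an $N$ with the following property. If a market with $S_0=1$ satisfies $(H_N)$ with these bounds, then $|C-C^\alpha|\le\varepsilon$ on $[1/R,R]^2$ for some admissible $\alpha$.
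\end{cor}

\begin{proof}
Otherwise, take a counterexample $(X^N,C_N)$ for each $N$, and continue it after time $N+1$ with constant variance $a_1$. The laws of the $X^N$ are tight, and their exponential moments are bounded uniformly in $N$ on compact time intervals. The functions $C_N$ are convex in each variable and lie between $0$ and $S$, so they are locally equi-Lipschitz.

Along a subsequence, $X^N\to X$ in law and $C_N\to C$ locally uniformly. Test against bounded continuous functionals of the past. We find that, in the natural filtration of $X$, the process $e^X$ is a martingale that satisfies \eqref{rule}, $X_t+a_1t$ is a supermartingale, and $X_t+a_2t$ is a submartingale. By continuity in $t$, these properties pass to the usual augmentation. As in Remark~\ref{rem:az}, $e^X$ is a market with variance in $[a_1,a_2]$. Theorem~\ref{th:rigid} gives $C=C^\alpha$, which is a contradiction.
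\end{proof}

One tenor does not determine the process. If $\theta$ is a positive continuous function with period $1$ and mean $1$, the variance $a_t=\theta(t)\alpha(X_t)$ gives the same rule $C^\alpha$. A shorter period serves any finite set of rational tenors. One irrational tenor removes all freedom.

\begin{theo}[Two Tenors]\label{th:two}
Assume that a subexponential market obeys a rule at tenor $1$ and a rule at an irrational tenor $\tau$. Then $a_t=\alpha(X_t)$ for a.e.\ $t$, almost surely, with $\alpha$ as in Theorem~\ref{th:rigid}. That is, $S$ is the diffusion \eqref{sde}.
\end{theo}

\begin{proof}
Choose $f\in\DD$ with $Df=1/\alpha$. By \eqref{ito}, $f(X_t)-\Theta_t$ is a martingale. Since $P=P^\alpha$, we have $Pf=f+1$, and therefore
\begin{equation}\label{one}
\E[\Theta_{t+1}-\Theta_t|\F_t]=1\quad\text{for all } t\ge0 .
\end{equation}
Let $\widetilde P$ be the kernel of the second rule. Choose positive integers $n_j$ and $k_j$ such that $h_j=n_j\tau-k_j$ decreases to $0$. By \eqref{one},
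$$
\E[\Theta_{t+h_j}-\Theta_t|\F_t]=\E[\Theta_{t+n_j\tau}-\Theta_t|\F_t]-k_j=(\widetilde P^{\,n_j}f-f)(X_t)-k_j .
$$
Divide by $h_j$ and let $j\to\infty$. For a.e.\ $t$, the left side tends almost surely to $\theta_t$, by Lebesgue's differentiation theorem and dominated convergence. Hence $\theta_t=\chi(X_t)$, where
$$
\chi=\limsup_j\,(\widetilde P^{\,n_j}f-f-k_j)/h_j
$$
does not depend on $t$. Now \eqref{theta} says that $\chi(y)=\chi(x)$ $m$-a.e. By \eqref{osc}, $\chi$ is a.e.\ constant, and by \eqref{one} the constant is $1$.
\end{proof}

\begin{rem}
The continuity of paths cannot be dropped. If $(Z_n)$ is a Markov chain with any kernel $P$ that preserves $e^x$, then $X_t=Z_{\lfloor t\rfloor}$ satisfies \eqref{rule} with the call prices of $P$.
\end{rem}

\section{The Sticky-Delta Rule}\label{sec:delta}

The usual stochastic volatility models do not have deterministic bounds. For sticky-delta rules, that is, for $C(S,K)=S\,C(1,K/S)$, no bounds are needed and the obstruction can be measured.

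\begin{theo}\label{th:delta}
Let an arbitrary market obey a sticky-delta rule $C$ on $[0,N]$. Assume that the price $c=\E[-\log(S_1/S_0)]$ of the log contract is finite and positive, and put
$$
\Delta=\int_0^\infty|C(1,K)-C^c(1,K)|\,\frac{dK}{K^2}.
$$
Then
$$
\E\int_N^{N+1}\frac{a_t}{c}\log\frac{a_t}{c}\,dt\ge\frac{N\Delta^2}{2c^2},
$$
and, for every $p>1$,
$$
\E\int_N^{N+1}\Big(\frac{a_t}{c}\Big)^pdt\ge\exp\Big(\frac{(p-1)N\Delta^2}{2c^2}\Big).
$$
\end{theo}

\begin{proof}
For $t\le N$, the increment $X_{t+1}-X_t$ is independent of $\F_t$, and its law does not depend on $t$. Let $\sigma\in[t,t+1]$ be a stopping time for which $A_\sigma-A_t$ is bounded. Since $S$ is a martingale, Jensen's inequality gives
$$
\E[A_\sigma-A_t]=\E[X_t-X_\sigma]\le c .
$$
Hence $A_{N+1}$ is integrable, and $X+A$ is a martingale on $[0,N+1]$.

With $\theta=a/c$, it follows that $\E[\int_t^{t+1}\theta_u\,du\,|\F_t]=1$ for all $t\le N$. Taking differences,
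$$
\E\Big[\int_s^t(\theta_{u+1}-\theta_u)\,du\,\Big|\,\F_s\Big]=0\quad\text{for } s\le t\le N .
$$
So $\int_0^t(\E[\theta_{u+1}|\F_u]-\theta_u)\,du$ is a continuous martingale of finite variation, and it vanishes. Thus Lemma~\ref{lem:ent} applies. For $n<N$, conditioning on $\F_{n+1}$ gives
\begin{equation}\label{vn}
\E|V_{n+1}-V_n|\ge\E|1-V_n| .
\end{equation}

By \eqref{dds}, $X_{n+1}-X_n=Y_{cV_n}$, where $cV_n$ is an integrable stopping time. Let $\phi\in C_c(\R)$ satisfy $|\phi|\le1$, and put $f(x)=\int\phi(y)e^{-y}(e^y-e^x)^+dy$. This function is bounded and $Df=\phi$. By put-call parity and Dynkin's formula,
$$
\int\phi(y)\big(C(1,e^y)-C^c(1,e^y)\big)e^{-y}dy=\E f(Y_{cV_n})-\E f(Y_c)=\E\int_c^{cV_n}\phi(Y_u)\,du .
$$
The supremum over $\phi$ gives $\Delta\le c\,\E|1-V_n|$. The first estimate now follows from \eqref{vn} and Lemma~\ref{lem:ent}. The second follows from the first by Jensen's inequality for the probability measure $\theta_t\,dt\,d\PP$ on $(N,N+1)\times\Omega$.
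\end{proof}

In particular, suppose that $\E a_t^p$ grows subexponentially for some $p>1$. Then the market cannot obey a non-flat sticky-delta rule at any tenor, whatever its number of factors or its memory.

\section{Markets with Prescribed Smiles}\label{sec:flex}

We now show that, near the Black-Scholes prices, no restriction on the rule remains when a slow exponential growth is allowed. Below, $\|h\|_{C^6}$ is the largest supremum norm of the partial derivatives of $h$ of order at most $6$.

\begin{theo}[Flexibility]\label{th:flex}
For all $c>0$ and $R>0$ there is $\eta>0$ with the following property. Let $0<\varepsilon\le1/2$, and let $h\in C^6(\R^2)$ vanish for $|x-y|>R$ and satisfy $\|h\|_{C^6}\le\eta\varepsilon$. Then, for every $S_0>0$, there is a market that obeys the rule
$$
C(S,K)=C^c(S,K)+K\,h(\log S,\log K)
$$
and whose variance satisfies
$$
c(1-\varepsilon)^{t+1}\le a_t\le c(1+\varepsilon)^{t+1}\quad\text{for all } t\ge0 .
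$$
\end{theo}

By \eqref{dds}, fitting one smile is a Skorokhod embedding problem \cite{hobson}. Here we need one embedding $\rho(u)$ for each starting time $u$, all on the same Brownian path, and $\rho$ must be continuous and increasing. Families of random times that commute with time shifts were used for another embedding problem in \cite{lmt}. We obtain $\rho$ by adding small tent functions to $u\mapsto u+c$. The tents never overlap, so the prices depend linearly on their distribution.

\subsection{The Construction}

Let $q_t$ be the density of $\sqrt2\,W_t-t$. For $\mathbf t=(t_1,t_2)\in(0,\infty)^2$ and bounded $F$, put
$$
\Q_{\mathbf t}F(x,y)=\iint q_{t_1}(x'-x)\,F(x',y')\,q_{t_2}(y-y')\,dx'dy' .
$$
Consider the triangle
$$
\T=\{(z,t-z):\ |z|\le1,\ 0\le t\le\varepsilon(1-|z|)\}\subset[-1,1]^2 .
$$
Its area is $\varepsilon$. Let $\zeta$ be uniformly distributed on $\T$.

A {\em mark} is a quadruple $(\varsigma,s,p,F)$ that consists of a sign $\varsigma=\pm1$, a scale $s>0$, a point $p=(p_1,p_2)$ and a continuous function $F\ge0$ on $\R^2$, subject to
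\begin{equation}\label{mark}
p+\varsigma s\T\subset(0,c/8)^2 .
\end{equation}
In particular, $s<c/16$. The following decomposition is proved in Appendix~\ref{app:dec}.

\begin{lem}\label{lem:dec}
There is a constant $M$, depending only on $c$, with the following property. If $h\in C^6(\R^2)$ has finite norm and vanishes for $|x-y|>R$, then there is a probability measure $\nu$ on marks such that
\begin{equation}\label{dec}
h=\int\varsigma s^2\,\E\big[\Q_{p+\varsigma s\zeta}F\big]\,d\nu
\qquad\text{and}\qquad
F\le M\|h\|_{C^6}\mathbf 1_{\{|x-y|\le R\}}\quad\nu\text{-a.s.}
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:flex}]
Take $\nu$ from Lemma~\ref{lem:dec}. To each mark we attach the function
\begin{equation}\label{pi}
\pi(x,y)=\frac{e^{c/2}\,F(x,y)}{\varepsilon\,q_{c-p_1-p_2}(y-x)} .
\end{equation}
Since $3c/4<c-p_1-p_2<c$, we can choose $\eta=\eta(c,R)$ so that $0\le\pi\le1$.

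Let $Y_u=\log S_0+\sqrt2\,W_u-u$ for $u\ge0$, and put $Y_u=Y_0$ for $u<0$. Take an independent Poisson process of rate $1$ on $(0,\infty)$. Give each of its points an independent mark with law $\nu$ and an independent uniform variable $\xi\in(0,1)$. Let $(\G_u)$ be the augmented filtration generated by $Y$ and the marked points.

A point $v$ is {\em isolated} if $v>c/4$ and there is no other point in $[v-c/4,v+c/4]$. It is {\em active} if, in addition,
$$
\xi\le\pi\big(Y_{v-c/2+p_1},\,Y_{v+c/2-p_2}\big).
$$
Using for each point its own mark, define
$$
\rho(u)=u+c+\varepsilon\sum_{v\text{ active}}\varsigma\,\big(s-|v-c/2-u|\big)^+,\qquad u\ge-c .
$$
The tents have disjoint supports. So $\rho$ is continuous and piecewise linear, with slopes in $\{1-\varepsilon,1,1+\varepsilon\}$. Moreover, $|\rho(u)-u-c|\le c/32$, and $\rho(u)=u+c$ for $u\le-c/2$.

\smallskip
\noindent{\it Stopping times:} Fix $u>-c/2$. Call an isolated point $v$ {\em relevant} if $z=v-c/2-u$ satisfies $|z|<s$. There is at most one relevant point. Its existence, position and mark are determined by the marked points in $(u,u+7c/8]$. Whether it is active then depends on $\xi$ and on the values of $Y$ at the times
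$$
u+p_1+z\qquad\text{and}\qquad\sigma_u=u+c-(p_2-z).
$$
By \eqref{mark}, the first time lies in $(u,u+c/8)$ and the second in $(u+7c/8,u+c)$. If there is no relevant point, put $\sigma_u=u+c$.

Thus $\sigma_u$ is a stopping time and $\rho(u)$ is $\G_{\sigma_u}$-measurable. If the relevant point is active, then
$$
\rho(u)-\sigma_u=p_2-z+\varsigma\varepsilon(s-|z|),
$$
which is positive by \eqref{mark}. Otherwise $\rho(u)=u+c\ge\sigma_u$. Hence $\rho(u)$ is a stopping time. For any finite stopping time $\sigma$, the event $\{\rho(\sigma)<t\}$ is the union of the events $\{\sigma<u,\ \rho(u)<t\}$ over rational $u\in[0,t)$. So $\rho(\sigma)$ is a stopping time as well.

\smallskip
\noindent{\it The market:} Put $A_t=ct$ for $-1\le t\le0$, and extend it by
$$
A_{t+1}=\rho(A_t).
$$
This is consistent, since $\rho(-c)=0$. For $t\ge0$, the $A_t$ form a continuous increasing family of bounded stopping times. Set $X_t=Y_{A_t}$ and $\F_t=\G_{A_t}$. Then $S=e^X$ is a market, whose variance $a$ is the left derivative of $A$. On $(n,n+1]$ it equals $c$ times a product of $n+1$ slopes of $\rho$. This gives the asserted bounds.

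\smallskip
\noindent{\it The prices:} For $u\ge0$, the quantity $\rho(u)-u$ is one fixed functional of the path $Y_{u+\cdot}$ and of the marked points after $u$, shifted back by $u$. By the strong Markov property at $A_t$, the law of $X_{t+1}=Y_{\rho(A_t)}$ given $\F_t$ is the law of $Y_{\rho(0)}$ when $Y_0=X_t$. It remains to compute the latter law for $Y_0=x$.

Let $K=e^y$. The Black-Scholes formula gives
$$
\frac{d}{dt}\,\E\big(e^{x'+\sqrt2W_t-t}-K\big)^+=K\,q_t(y-x').
$$
Both $c$ and $\rho(0)$ are $\G_{\sigma_0}$-measurable and not smaller than $\sigma_0$. Conditioning on $\G_{\sigma_0}$, we obtain
$$
\frac{\E(e^{Y_{\rho(0)}}-K)^+-C^c(e^x,K)}{K}
=\E\sum_{v}\int_0^{\varsigma\varepsilon(s-|z|)}q_{p_2-z+t}\big(y-Y_{c-p_2+z}\big)\,dt ,
$$
where the sum runs over the points that are active and relevant for $u=0$.

We evaluate the right side by the Mecke formula \cite[Theorem~4.1]{lp}. A point added at $v=c/2+z$, $|z|<s$, is isolated with probability $e^{-c/2}$. Given $Y$ and the mark, it is then active with probability $\pi(Y_{p_1+z},Y_{c-p_2+z})$. The pair $(Y_{p_1+z},Y_{c-p_2+z})$ has density $q_{p_1+z}(x'-x)\,q_{c-p_1-p_2}(y'-x')$. By \eqref{pi}, the right side equals
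$$
\frac1\varepsilon\int\!\int_{-s}^s\int_0^{\varsigma\varepsilon(s-|z|)}\Q_{(p_1+z,\;p_2-z+t)}F(x,y)\,dt\,dz\,d\nu .
$$
The map $(z,t)\mapsto(z,t-z)$ preserves area and sends the region of integration onto $\varsigma s\T$, whose area is $\varepsilon s^2$. The orientation of the inner integral contributes the sign $\varsigma$. By \eqref{dec}, the expression is $h(x,y)$.
\end{proof}

\subsection{Examples}

\noindent{\it Sticky strike and sticky delta.} Let $\sigma_1$ be smooth and bounded, with bounded derivatives, and let $\chi$ be smooth with compact support. Theorem~\ref{th:flex} applies to the implied volatility
$$
\Sigma(S,K)=\sqrt{2c}+\delta\,\sigma_1(\log K)\,\chi(\log(K/S))
$$
for all small $\delta$. If $\sigma_1\equiv1$, this is a sticky-delta smile with the prescribed shape $\chi$. If $\chi\equiv1$ on an interval, it is a sticky-strike rule on that range of moneyness.

\smallskip
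\noindent{\it Sharpness of Theorem~\ref{th:rigid}.} Take $\sigma_1\equiv1$ and a function $\chi$ that is not even. By Corollary~\ref{cor:sym}, the resulting rule is not of the form $C^\alpha$. So the condition $\gamma(t)=o(t)$ cannot be weakened to $\gamma(t)\le\varepsilon t+O(1)$, for any $\varepsilon>0$. Also, given $N$ and $a_1<c<a_2$, these markets satisfy $(H_N)$ when $\varepsilon$ is small. Hence Corollary~\ref{cor:fin} cannot be made exact on any finite horizon.

\smallskip
\noindent{\it Sharpness of Theorem~\ref{th:delta}.} Take $h(x,y)=\eta\varepsilon h_0(y-x)$, where $h_0\ne0$ is supported in $[-R,R]$, has integral zero and satisfies $\|h_0\|_{C^6}\le1$. The log contract has price $c$, and $\Delta=\eta\varepsilon\|h_0\|_{L^1}$. In the constructed market, $|a_{t+1}/a_t-1|\le\varepsilon$. Since relative entropy is bounded by the $\chi^2$-divergence, the entropies of Lemma~\ref{lem:ent} satisfy $H_0\le\varepsilon^2$ and $H_{n+1}-H_n\le\varepsilon^2$. So the order $N\Delta^2$ in the entropy estimate is attained.

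\section{Conclusions}

For a continuous underlying with zero carry, we have determined which smiles of a single tenor can be a function of the spot on all dates, when the variance has subexponential bounds. They are the smiles of time-homogeneous local volatility models. With any positive exponential rate, all sufficiently small smooth perturbations of a flat smile within a bounded range of moneyness become possible.

This has a consequence for online calibration. The regularization theory of \cite{az} treats the daily surfaces as static data, and is not affected. But a spot-indexed family with uniform bounds can describe an arbitrage-free market on all dates, even at one tenor, only if its prices at that tenor come from a local volatility that depends on the strike alone. A lasting departure from the symmetry of Corollary~\ref{cor:sym} therefore means that one of our hypotheses fails. For instance, the smile may depend on a further state variable.

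Two restrictions of Theorem~\ref{th:rigid} should be kept in mind. It uses the rule at all strikes and all spots. Moreover, for a nonzero carry $b$ it applies to rules written for the martingale $e^{-bt}S_t$. Sticky-delta rules keep their form under this change, but general rules in the nominal spot do not, and we have not classified them.

\appendix
\section{Technical Results and Proofs}

\subsection{Proof of Lemma~\ref{lem:occ}}\label{app:occ}

Part (i) follows from the occupation times formula, because $a\ge a_1$.

For (ii), let $E$ have positive measure and let $j\in\{0,1\}$. We claim that
\begin{equation}\label{stay}
\PP\Big(\int_j^{j+1}\mathbf 1_{\{X_t\notin E\}}\,dt<\frac12\,\Big|\,\F_j\Big)>0\quad\text{a.s.}
\end{equation}
By \eqref{dds}, the integral is at most $a_1^{-1}\int_0^{a_2}\mathbf 1_{\{X_j+Y_u\notin E\}}\,du$, with $Y$ independent of $\F_j$. Fix a starting point $x$ and a Lebesgue density point $z$ of $E$. On $[0,a_2]$, the law of $x+Y$ is equivalent to that of the Ornstein-Uhlenbeck process
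$$
dZ_u=-n(Z_u-z)\,du+\sqrt2\,dW_u,\qquad Z_0=x .
$$
For $u>0$, the variable $Z_u$ is Gaussian with mean $z+(x-z)e^{-nu}$ and variance $(1-e^{-2nu})/n$. Hence $\PP(Z_u\notin E)\to0$ as $n\to\infty$. For large $n$, the process $Z$ therefore spends less than $a_1/2$ units of time outside $E$ with positive probability, and so does $x+Y$. This proves \eqref{stay}.

Apply \eqref{stay} to $E$ with $j=0$ and to $E'$ with $j=1$. With positive probability, the sets $\{t:X_t\in E\}$ and $\{t:X_{t+1}\in E'\}$ both fill more than half of $(0,1)$. Their intersection then has positive measure, which gives (ii).

For (iii), note that $\exp(kX_t-(k^2-k)A_t)$ is a positive local martingale. Hence, for $t\le1$, a regular conditional law of $X_{t+1}$ given $\F_t$ almost surely satisfies \eqref{tails} with $x=X_t$, with equality for $k=1$. Its call prices are $C(S_t,\cdot)$. By (ii), a measure $P(x,\cdot)$ with the required properties thus exists for a dense set of $x$.

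The bound \eqref{tails} gives tightness and uniform integrability of all exponentials, locally uniformly in $x$. Since $C$ is continuous and call prices determine a law, $P$ extends to all $x$, and $Pf$ is continuous for every continuous $f$ of exponential growth. The growth of $Pf$ is controlled by \eqref{tails}. Finally, \eqref{rule} identifies the conditional law of $X_{t+1}$ for each $t\le N$. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

The case $\lambda=0$ says that $\nu$ annihilates $1$ and $e^z$. Therefore
$$
F(y):=\int(e^z-e^y)^+\nu(dz)=\int(e^y-e^z)^+\nu(dz),
$$
and $F$ decays faster than any exponential at both ends of the line.

Put $\omega(y)=e^{-y}/\alpha(y)$, so that $\alpha D\psi=\omega^{-1}(e^{-y}\psi')'$. For complex $\lambda$, let $\varphi_1(\cdot,\lambda)$ and $\varphi_2(\cdot,\lambda)$ solve $\alpha D\varphi=\lambda\varphi$ with Cauchy data $(1,0)$ and $(0,1)$ at the origin. They are entire in $\lambda$. By Gronwall's inequality they grow at most exponentially in $y$, locally uniformly in $\lambda$. So the functions
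$$
\widehat F_i(\lambda)=\int F(y)\,\varphi_i(y,\lambda)\,\omega(y)\,dy
$$
are entire.

Taylor's formula in the variable $e^z$ shows that $\psi=\varphi_i(\cdot,\lambda)$ equals a linear combination of $1$ and $e^z$ plus
$$
\int_0^\infty D\psi(y)\,e^{-y}(e^z-e^y)^+dy+\int_{-\infty}^0D\psi(y)\,e^{-y}(e^y-e^z)^+dy .
$$
Integrating against $\nu$ gives $0=\lambda\widehat F_i(\lambda)$ for all $\lambda>0$. Hence $\widehat F_1$ and $\widehat F_2$ vanish identically.

We now use the Weyl-Titchmarsh-Kodaira expansion theorem, which holds for Sturm-Liouville operators with a positive, locally integrable weight \cite[Section~8]{weidmann}. It provides a nonnegative $2\times2$ matrix measure $\varrho$ on $\R$ such that
$$
F\longmapsto\lim_{R\to\infty}\Big(\int_{-R}^RF\varphi_i\,\omega\,dy\Big)_{i=1,2},
$$
with the limit taken in $L^2(\varrho)$, is an isometry from $L^2(\omega\,dy)$ into $L^2(\varrho)$. Thus $F=0$. Since $F$ determines $\nu$, the lemma follows. \qed

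\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

For $\kappa\in\R^2$, put
$$
\mathcal L_\kappa=\kappa_1(\partial_x^2-\partial_x)+\kappa_2(\partial_y^2+\partial_y).
$$
If $\kappa\in(0,\infty)^2$, then $\frac{d}{ds}\Q_{s\kappa}=\Q_{s\kappa}\mathcal L_\kappa$ on functions that are bounded and continuous together with their derivatives up to order two. Let $s_0=c/200$. Differentiating $\sum_{j\le2}\frac{s^j}{j!}\Q_{s\kappa}(-\mathcal L_\kappa)^jh$ with respect to $s$ and integrating from $0$ to $s_0$, we get
\begin{equation}\label{taylor}
h=\sum_{j=0}^2\frac{s_0^j}{j!}\,\Q_{s_0\kappa}(-\mathcal L_\kappa)^jh+\int_0^{s_0}\frac{s^2}{2}\,\Q_{s\kappa}(-\mathcal L_\kappa)^3h\,ds .
\end{equation}

Let $\zeta_i^+$ and $\zeta_i^-$, for $i=1,\dots,4$, be independent copies of $\zeta$. We use \eqref{taylor} with
$$
\kappa=(9,9)+\sum_{i=1}^4(\zeta_i^+-\zeta_i^-)\in[1,17]^2
$$
and take expectations. As $\mathcal L_\kappa$ is linear in $\kappa$, the function $(-\mathcal L_\kappa)^jh$ expands into $9^j$ terms. Each term vanishes for $|x-y|>R$ and is bounded by an absolute constant times $\|h\|_{C^6}$. Since $j\le3$, for each term there is an index $i$ such that the term involves neither $\zeta_i^+$ nor $\zeta_i^-$.

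Write the term as $F_+-F_-$, the difference of its positive and negative parts. For the part $F_\varsigma$, write
$$
s\kappa=p+\varsigma s\zeta_i^\varsigma .
$$
The pair $(p,F_\varsigma)$ is independent of $\zeta_i^\varsigma$. Moreover, $p+\varsigma s\T\subset[s,17s]^2\subset(0,c/8)^2$, so $(\varsigma,s,p,F_\varsigma)$ is a random mark. Averaging first over $\zeta_i^\varsigma$ turns $\varsigma\Q_{s\kappa}F_\varsigma$ into $\varsigma\,\E[\Q_{p+\varsigma s\zeta}F_\varsigma]$, where the expectation acts on $\zeta$ only.

Now add the laws of these finitely many random marks. For $j\le2$, take $s=s_0$ and the weight $s_0^{j-2}/j!$. For $j=3$, integrate against $ds/2$ on $(0,s_0)$. The resulting measure satisfies the identity in \eqref{dec}, and its total mass is finite and depends only on $c$. Divide the measure by this mass and multiply each $F$ by it. This gives $\nu$. \qed

\end{document}
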